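# Worst-case convergence of pure and relaxed Newton methods for order-convex matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many steps the Newton method needs for an order-convex equation $F(X)=0$ under the hypotheses of the monotone Newton theorem. Let $n$ be the number of unknowns, and let $\kappa$ be the condition number of the derivative over the order interval between the starting point and the solution. For fixed $n$ and $\kappa\to\infty$, we prove that the worst-case number of steps needed to halve the error is $(\log\kappa)^{n-o(1)}$. Relaxation lowers the exponent by at most three. This holds for all nonnegative relaxation parameters which keep the iterates in the order interval, even if they are chosen with knowledge of the solution. In particular, all such methods can need exponentially many steps when $\log\kappa$ is polynomial in $n$. The examples are smooth and convex, and $-F'$ is an M-matrix. Their derivatives are not monotone, and this is unavoidable. Finally, we give Markov decision processes of polynomial size on which policy iteration, with a fixed tie-breaking rule, is exponential for every choice of damping parameters.

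**Keywords** Order-convex function · Nonlinear matrix equation · Newton method · Relaxed Newton method · Worst-case complexity · Policy iteration

**Mathematics Subject Classification** 65H10 · 65Y20 · 90C40

## 1 Introduction

We first fix the notation. Inequalities between matrices are entrywise, and $[A,B]=\{X: A\le X\le B\}$. A square matrix is a *Z-matrix* if its off-diagonal entries are nonpositive. A Z-matrix with a nonnegative inverse is a *nonsingular M-matrix*. By stacking columns, we identify an unknown matrix having $n$ entries with a vector in $\mathbb R^n$. We write $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the maximum norm and its operator norm, and $\|\cdot\|_1$ for the sum norm. If a Z-matrix $A$ satisfies $A\mathbf 1\ge c\mathbf 1$ with $c>0$, then it is a nonsingular M-matrix and $\|A^{-1}\|\le 1/c$.

A function is *order convex* if each of its entries is convex on every segment whose endpoints satisfy $X\le Y$. Such functions occur in nonsymmetric algebraic Riccati equations, matrix polynomial equations and Markovian binary trees (Poloni 2013; Seo and Seo 2020). They also occur in dynamic programming, where the Newton method is policy iteration (Puterman and Brumelle 1979). The monotone Newton theorem (Ortega and Rheinboldt 2000, Sect. 13.3) guarantees convergence for order-convex equations whose inverse derivative has the appropriate sign. It gives no bound on the number of steps.

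Several authors have accelerated the method by changing the step length. Benner and Byers (1998) and Higham and Kim (2001) used exact line searches. Seo and Kim (2014) introduced a relaxation which preserves monotone convergence, and Seo and Seo (2020) extended it to order-convex equations. We ask how slow the monotone Newton method can be, and how much any such relaxation can gain.

Answers are known for particular classes. In one variable, the argument of Radzik (1992) gives $O(\log\kappa)$ steps. For polynomial fixed point equations with nonnegative coefficients, Esparza et al. (2010) and Stewart et al. (2015) gave upper bounds. The former also gave singular examples which need exponentially many steps. Building on Friedmann (2009), Fearnley (2010) proved an exponential lower bound for policy iteration, and Hollanders et al. (2012) transferred it to discounted problems. These lower bounds concern full steps. We know of no earlier one for this class which holds for all step lengths, or which gives the dependence on the condition number in a fixed dimension greater than one.

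**Definition 1.1** A *monotone Newton problem* consists of two distinct points $X_0\le S$ in $\mathbb R^n$ and a differentiable order-convex function $F:[X_0,S]\to\mathbb R^n$ with the following properties:

- $F(X_0)\ge0=F(S)$;
- $G(X)=-F'[X]^{-1}$ exists and is nonnegative on $[X_0,S]$.

Its *condition number* is $\kappa=\sup\|F'[X]\|\cdot\sup\|G(X)\|$, with both suprema over $[X_0,S]$. We assume that $\kappa$ is finite. A *relaxed Newton sequence* is a sequence in $[X_0,S]$ of the form

$$X_{k+1}=X_k+\lambda_kH(X_k),\qquad H(X)=G(X)F(X),\qquad \lambda_k\ge 0. \tag{1.1}$$

Its *halving time* is the least $k$ with $\|S-X_k\|\le\frac12\|S-X_0\|$.

This is the setting of Seo and Seo (2020, Corollary 3.2). No rule for choosing $\lambda_k$ is prescribed. The definition covers the pure method ($\lambda_k=1$), all damped methods ($0\le\lambda_k\le1$), the method of Seo and Seo, and every line search with $\lambda_k\ge0$ which is safeguarded to stay in $[X_0,S]$.

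**Theorem 1.2** *Let $n\ge1$, and let $K\ge2$ be even.*

1. *For every monotone Newton problem with $n$ unknowns, the pure Newton method and the relaxed method of Seo and Seo have halving time at most*
$$n\,\bigl(2+\log_2 (n\kappa)\bigr)^{n-1}\bigl(15+9\log_2 (n\kappa)\bigr).$$
2. *There is a monotone Newton problem with $n$ unknowns and $\log_2\kappa\le100n^3K\log_2K$ for which every sequence (1.1) with $0\le\lambda_k\le1$ has halving time at least $K^n/2$.*
3. *There is a monotone Newton problem with $n+3$ unknowns and the same bound on $\kappa$ for which every relaxed Newton sequence has halving time at least $K^n/2$.*

*In (2) and (3), $F$ is convex and infinitely differentiable, and $-F'[X]$ is a nonsingular M-matrix on $[X_0,S]$.*

For fixed $n$ and large $\kappa$, the worst halving time of the pure method therefore lies between

$$c_n\left(\frac{\log\kappa}{\log\log\kappa}\right)^n\quad\text{and}\quad C_n(\log\kappa)^n$$

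for some positive constants $c_n$ and $C_n$. Taking $K=2$ in (3), we get problems with $\log_2\kappa\le200n^3$ on which every relaxed Newton sequence needs $2^{n-1}$ steps. In contrast, the Newton flow $\dot X=H(X)$ satisfies $F(X(t))=e^{-t}F(X_0)$, so it halves the error by time $\ln(2\kappa)$.

The paper is organized as follows. Section 2 collects inequalities for order-convex functions. Section 3 gives the upper bound. It also shows that a monotone derivative, which Seo and Seo assume in their relaxation theorem, rules out the slow behaviour. Section 4 proves the lower bounds, and Sect. 4.1 treats policy iteration.

## 2 Order-convex functions

A differentiable order-convex function satisfies

$$F(Y)\ge F(X)+F'[X](Y-X)\qquad\text{if } X\le Y\text{ or }Y\le X \tag{2.1}$$

(Ortega and Rheinboldt 2000, Theorem 13.3.2).

**Lemma 2.1** *In a monotone Newton problem, let $X,Y\in[X_0,S]$.*

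1. *$H(X)\le S-X$.*
2. *If $F(X)\ge0$, then $H(X)\ge0$, and $F(X+\lambda H(X))\ge0$ for $0\le\lambda\le1$.*
3. *If $X\le Y$ and $F(Y)\ge0$, then $Y-X\le G(Y)F(X)$.*

*Proof* For (1), multiply $0\ge F(X)+F'[X](S-X)$ by $G(X)$.

For (2), we have $H(X)\ge0$ because $G(X)\ge0$. By (1), the point $X+\lambda H(X)$ lies in $[X,S]$. By (2.1), the value of $F$ there is at least $(1-\lambda)F(X)$.

For (3), multiply $F(X)\ge F(Y)-F'[Y](Y-X)$ by $G(Y)$. □

The lower bound rests on the remainder in (2.1). For a differentiable convex function $f:\mathbb R^n\to\mathbb R$ and two fixed points $X,Y$, put

$$B[f]=f(Y)-f(X)-f'[X](Y-X)\ge0 .$$

This quantity is additive in $f$ and vanishes if $f$ is affine.

**Lemma 2.2** *Let $\chi\in C^2(\mathbb R)$ be convex and nondecreasing. Put*
$$t=f(X),\qquad t^+=f(Y),\qquad \bar t=t+f'[X](Y-X).$$
*Suppose that $\chi''\ge c$ on an interval of length $\ell$ which lies between $t$ and $t^+$, or between $t$ and $\bar t$. Then $B[\chi\circ f]\ge c\ell^2/2$.*

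*Proof* We have $B[\chi\circ f]=\chi(t^+)-\chi(t)-\chi'(t)(\bar t-t)$. Since $\bar t\le t^+$ and $\chi'\ge0$, this is at least
$$\chi(y)-\chi(t)-\chi'(t)(y-t)$$
for both $y=t^+$ and $y=\bar t$. The last expression is the integral of $|y-v|\chi''(v)$ over the interval between $t$ and $y$. The given subinterval contributes at least $c\ell^2/2$. □

## 3 The Newton method for an order-convex function

In this section we rescale $X$ and $F$ so that $\|S-X_0\|=1$ and $\sup\|F'\|=1$. Then $\|G(X)\|\le\kappa$, and Lemma 2.1(3) with $Y=S$ gives

$$\|S-X\|\le\kappa\|F(X)\|. \tag{3.1}$$

We sort the iterates by the direction of their residuals. Iterates with nearly the same direction behave like those of a scalar equation, and we count them by a telescoping argument in the spirit of Radzik (1992).

**Theorem 3.1** *Let $0<\theta<1$. Let $\{X_k\}$ be a relaxed Newton sequence for a monotone Newton problem, with $\lambda_k\ge1$ and $F(X_k)\ge0$ for all $k$. Then the number of indices $k$ with $\|S-X_k\|>\theta\|S-X_0\|$ is at most*

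$$n\,\bigl(2+\log_2(n\kappa)\bigr)^{n-1}\bigl(6+9\log_2(n\kappa/\theta)\bigr).$$

*Proof* For such an index, put
$$r_k=F(X_k),\qquad h_k=\|H(X_k)\|_1,\qquad w_k=h_k/\|r_k\|.$$
By (3.1) and Lemma 2.1(1),

$$1\le w_k\le n\kappa,\qquad \theta/\kappa\le h_k\le n. \tag{3.2}$$

Let $J=\lceil\log_2(n\kappa)\rceil$. Partition $[0,1]$ into $[0,2^{-J}]$ and the intervals $(2^{-l-1},2^{-l}]$ with $0\le l<J$. The *type* of $k$ records which interval contains each entry of $r_k/\|r_k\|$. One entry equals $1$, so there are at most $n(J+1)^{n-1}$ types.

If $j<k$ have the same type, then
$$\frac{r_j}{\|r_j\|}\le2\frac{r_k}{\|r_k\|}+2^{-J}\mathbf 1 .$$
Lemma 2.1(3) now gives

$$\|X_k-X_j\|_1\le\|G(X_k)r_j\|_1\le\|r_j\|(2w_k+1)\le3h_j\,\frac{w_k}{w_j}. \tag{3.3}$$

Take $P+6$ indices of one type, and relabel them $1,\dots,P+6$ in increasing order. All steps are nonnegative and all $\lambda_k\ge1$, so (3.3) implies
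$$h_p+\dots+h_{p+5}\le3h_p\,\frac{w_{p+6}}{w_p}\qquad(1\le p\le P).$$
By the inequality of arithmetic and geometric means,
$$2\le\frac{w_{p+6}}{w_p}\prod_{d=1}^5\Bigl(\frac{h_p}{h_{p+d}}\Bigr)^{1/6}.$$
Multiply these inequalities over $p$. The products telescope, and (3.2) gives $2^P\le(n\kappa)^6(n\kappa/\theta)^{5/2}$. Hence each type occurs at most $6+9\log_2(n\kappa/\theta)$ times. □

The next elementary estimate explains why the examples in Sect. 4 cannot have monotone derivatives.

**Proposition 3.2** *Suppose in addition that $X\le Y$ implies $F'[X]\le F'[Y]$. Then the pure Newton sequence satisfies $\|S-X_k\|\le\kappa^{n+2}2^{-k}\|S-X_0\|$.*

*Proof* Put $A_k=-F'[X_k]$ and $v_k=A_k^{-1}\mathbf 1$. Then $\mathbf 1\le v_k\le\kappa\mathbf 1$ and
$$v_{k+1}-v_k=A_{k+1}^{-1}(A_k-A_{k+1})v_k\ge0.$$
Let $c_k$ be the least number with $H(X_k)\le c_kv_k$, so that $c_0\le1$. By (2.1), $F(X_{k+1})\le(A_k-A_{k+1})H(X_k)$. Therefore $H(X_{k+1})\le c_k(v_{k+1}-v_k)$.

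It follows that $c_{k+1}\le c_k$. Moreover, $c_{k+1}\le c_k/2$ unless an entry of $v_k$ more than doubles, which happens at most $n\log_2\kappa$ times. Finally, (3.1) gives $\|S-X_k\|\le\kappa\|H(X_k)\|\le\kappa^2c_k$. □

## 4 Relaxed Newton method for order-convex equations

At a point $X\ne S$ with $F(X)\ge0$, Seo and Seo (2020) use the parameter

$$\lambda=1+\min\{F_j(Y)/F_j(X): F_j(X)>0\},\qquad Y=X+H(X). \tag{4.1}$$

We first check that their rule is safe without a monotone derivative.

**Lemma 4.1** *In a monotone Newton problem, the point $Z=X+\lambda H(X)$ given by (4.1) satisfies $Y\le Z\le S$ and $F(Z)\ge0$.*

*Proof* We have $\lambda\ge1$ and $(\lambda-1)F(X)\le F(Y)$. By Lemma 2.1,
$$0\le Z-Y=(\lambda-1)(Y-X)\le(\lambda-1)G(Y)F(X)\le H(Y)\le S-Y .$$
Convexity on the segment from $X$ to $Z$ gives $F(Z)\ge\lambda F(Y)-(\lambda-1)F(X)\ge0$. □

Theorem 1.2(1) follows from Lemmas 2.1 and 4.1 and Theorem 3.1 with $\theta=1/2$.

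For the lower bound, we build a counter with $n$ digits. Each equation has $K$ *stops*, which are false roots at which its tangents aim. The iteration can pass a stop only after coming extremely close to it. Two couplings join equations $i$ and $i+1$.

- While equation $i+1$ is unsolved, its linearization error keeps equation $i$ away from the next stop.
- When equation $i$ moves from one stop to the next, its linearization error sends equation $i+1$ back behind all its stops.

The idea of postponing a large improvement by supplying many small ones comes from the deceleration lanes of Friedmann (2009) and Fearnley (2010). Here the small improvements are supplied by curvature, which makes the construction independent of the step lengths.

**Parameters.** Fix $n\ge1$ and an even $K\ge2$. For $1\le i\le n$, put

$$T=K^n,\quad Q=100n^2T,\quad a=\frac1{8n},\quad\gamma=Q^{-3},\quad\varepsilon=Q^{-6n},$$
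$$\mu_i=\frac{Q^{-6(i-1)}}{K+2},\qquad\delta_i=\varepsilon^{2(n+1-i)},\qquad\alpha=\delta_1 .$$

Using $\mu_i\ge Q^5\varepsilon$ and $\ln(1/\delta_i)\le12n^2\ln Q$, one checks that

$$\alpha\le\delta_i\le\frac{\mu_i}{64},\quad (n+1)\varepsilon\le\frac{\mu_i}8,\quad\varepsilon\le a,\quad 2(K+1)\gamma\Bigl(1+\ln\frac1{\delta_i}\Bigr)<a. \tag{4.2}$$

For $i<n$, we also have

$$(K+2)\mu_{i+1}\le\frac{\gamma\mu_i}{8T^2},\qquad 9\delta_i<\frac{\varepsilon\gamma\delta_{i+1}}{8T^2}. \tag{4.3}$$

**The stops.** Put $\omega_i=1+\mu_i/(2\delta_i)$. The convex function
$$t\mapsto\max_{0\le k\le K}\omega_i^k\,(t-k\mu_i)$$
has its corners at $k\mu_i+2\delta_i$ for $1\le k\le K$. Let $\varphi_i$ be its convolution with a smooth even probability density supported in $[-\delta_i,\delta_i]$. The convolution changes the function only on the intervals $[k\mu_i+\delta_i,k\mu_i+3\delta_i]$. Thus $\varphi_i$ is smooth and convex, $\varphi_i(0)=0$, and $1\le\varphi_i'\le\delta_1^{-K}$.

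Put $D_i=\varphi_i/\varphi_i'$. The scalar Newton map $t-D_i(t)$ has derivative $\varphi_i\varphi_i''/\varphi_i'^2\ge0$. It equals $k\mu_i$ wherever $\varphi_i$ follows the $k$th line. This gives three properties.

- **(D1)** $D_i(t)=t$ for $t\le0$, and $0\le D_i(t)\le t$ for $t\ge0$.
- **(D2)** If $1\le k\le K$ and $t\ge k\mu_i+3\delta_i$, then $D_i(t)\le t-k\mu_i$.
- **(D3)** If $t\ge\delta_i$, then $D_i(t)\ge\delta_i$, and $[t-D_i(t),t]$ meets the set $Z_i=\{0,\mu_i,\dots,K\mu_i\}$.

For (D3), take the largest $k\le K$ with $k\mu_i+\delta_i\le t$, and note that $t-D_i(t)\le k\mu_i$.

**The couplings.** Choose smooth convex functions $\chi_i:\mathbb R\to\mathbb R$ with $\chi_i(0)=0$, $0\le\chi_i'\le a$, and
$$\chi_i''(t)\ge\frac{\gamma}{\max\{\operatorname{dist}(t,Z_i),\delta_i\}}\qquad(0\le t\le1).$$
Such functions exist. The right side is continuous, and its integral over $[0,1]$ is less than $a$ by (4.2). We take a nonnegative smooth majorant with compact support and integral at most $a$, and integrate it twice. By (D3) and the spacing of $Z_i$,

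$$\chi_i''\ge\frac\gamma{\mu_i}\ \text{ on }[0,(K+1)\mu_i],\qquad \chi_i''\ge\frac\gamma{D_i(t)}\ \text{ on }[t-D_i(t),t]\ \text{ if }\delta_i\le t\le1. \tag{4.4}$$

**The equation.** Write $u=\mathbf 1-X$, and define

$$
\begin{aligned}
e_1&=u_1, & e_i&=u_i-a\sum_{j<i}u_j+\chi_{i-1}(e_{i-1}) &&(i=2,\dots,n),\\
E_n&=e_n, & E_i&=e_i+\varepsilon\Bigl(\chi_{i+1}(E_{i+1})-\sum_{j=1}^nu_j\Bigr)&&(i=n-1,\dots,1).
\end{aligned}
$$

Finally, put

$$F_i(X)=\varphi_i(E_i(X))\qquad(1\le i\le n). \tag{4.5}$$

**Lemma 4.2** *With $X_0=0$ and $S=\mathbf 1$, the function (4.5) defines a monotone Newton problem. The functions $e_i$, $E_i$ and $F_i$ are smooth and convex. The matrix $-F'$ is a nonsingular M-matrix, with $\|F'\|\le2\delta_1^{-K}$ and $\|F'^{-1}\|\le2$. On $[0,\mathbf 1]$,*

$$u_i-\tfrac12\|u\|\le E_i\le u_i,\qquad|E_i-e_i|\le\mu_i/8. \tag{4.6}$$

*Proof* Convexity holds because all $\chi_i$ and $\varphi_i$ are convex and nondecreasing.

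By induction on $i$, the derivative of $e_i$ with respect to the $j$th entry of $X$ is $-1$ for $j=i$, is $0$ for $j>i$, and lies in $[0,2a]$ for $j<i$. By downward induction, every partial derivative of $E_i$ lies in $[-1,1]$, and every partial derivative of the bracket in its definition lies in $[0,2]$. Hence
$$E'=-(I-P),\qquad 0\le P_{ij}\le2a+2\varepsilon\le\frac1{2n}.$$
So $\|P\|\le1/2$ and $-F'=\operatorname{diag}(\varphi_i'(E_i))(I-P)$. This gives the M-matrix property and the norm bounds.

Since $E(\mathbf 1)=0$, integration of $E'$ gives the first part of (4.6). In particular, $F(0)>0=F(\mathbf 1)$ and $|E_i|\le1$ on $[0,\mathbf 1]$. Therefore $|E_i-e_i|\le(n+1)\varepsilon\le\mu_i/8$. □

From now on $s$ denotes the iteration number, and $B_s[f]$ is the remainder $B[f]$ for the points $X_s$ and $X_{s+1}$.

**Lemma 4.3** *Let $X_0,\dots,X_N$ be a relaxed Newton sequence for (4.5), with $N\le T$ and all $\lambda_s\le1+\alpha$. Put $t_i(s)=E_i(X_s)$. Suppose that $p\le q\le N$ and*
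$$t_i(p)\ge(K+1)\mu_i,\qquad t_i(q)\le l\mu_i$$
*for an integer $l$ with $1\le l\le K$. Then $q-p\ge(K+1-l)K^{n-i}$.*

*Proof* The Newton equation says that $E_i'[X_s]H(X_s)=-D_i(t_i(s))$. Thus

$$t_i(s+1)=t_i(s)-\lambda_sD_i(t_i(s))+B_s[E_i]. \tag{4.7}$$

By (D1), $t-\lambda_sD_i(t)\ge-\alpha$ whenever $-\alpha\le t\le1$. Induction on $s$ gives, for every $i$,

$$t_i(s+1)\ge B_s[E_i]-\alpha\ge-\alpha. \tag{4.8}$$

Each $E_i$ is a sum of convex functions. Hence, for $i<n$,

$$B_s[E_i]\ge\varepsilon B_s[\chi_{i+1}\circ E_{i+1}],\qquad B_s[E_{i+1}]\ge B_s[\chi_i\circ e_i]. \tag{4.9}$$

We use downward induction on $i$.

*Step 1: no stop is skipped.* Put $b_{K+1}=p$. For $l\le k\le K$, let $b_k$ be the first $s\ge p$ with $t_i(s)\le k\mu_i+3\delta_i$. Then $p<b_k\le q$. Fix $k$ and write $\rho(s)=t_i(s)-k\mu_i$. By (D2) and (4.7),

$$\rho(s+1)\ge(1-\lambda_s)\rho(s)+B_s[E_i]\ge B_s[E_i]-\alpha\qquad(p\le s<b_k). \tag{4.10}$$

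In particular, $t_i(b_k)\ge k\mu_i-\alpha$. This holds for every $k$, including $K+1$. Consequently,
$$\rho(b_{k+1})\ge\mu_i-\alpha>8\delta_i\qquad\text{and}\qquad b_{k+1}<b_k.$$
This proves the lemma for $i=n$.

For $i<n$, it suffices to show that $b_k-b_{k+1}\ge K^{n-i}$. Let $r$ be the last index in $[b_{k+1},b_k)$ with $\rho(r)>8\delta_i$.

*Step 2: equation $i+1$ is sent back.* By (4.2) and (4.6),
$$e_i(X_{b_{k+1}})\ge(k+\tfrac34)\mu_i,\qquad e_i(X_{r+1})\le(k+\tfrac14)\mu_i .$$
There are at most $T$ steps in between. So, for some $\sigma\in[b_{k+1},r]$, the segment from $e_i(X_\sigma)$ to $e_i(X_{\sigma+1})$ contains a subinterval of $[k\mu_i,(k+1)\mu_i]$ of length $\mu_i/(2T)$. Lemma 2.2, (4.4) and (4.9) give $B_\sigma[E_{i+1}]\ge\gamma\mu_i/(8T^2)$. By (4.3) and (4.8),

$$t_{i+1}(\sigma+1)\ge(K+1)\mu_{i+1}. \tag{4.11}$$

*Step 3: equation $i+1$ is nearly solved by time $b_k$.* Some $s\in[r,b_k)$ has $\lambda_s\ge1/(2T)$. Otherwise (4.10) would give
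$$\rho(b_k)\ge\Bigl(1-\frac1{2T}\Bigr)^T\rho(r)>4\delta_i,$$
contrary to the definition of $b_k$. For this $s$ we have $\rho(s+1)\le8\delta_i$, so $B_s[E_i]\le9\delta_i$ by (4.10). By (4.3) and (4.9),

$$B_s[\chi_{i+1}\circ E_{i+1}]<\frac{\gamma\delta_{i+1}}{8T^2}. \tag{4.12}$$

Put $t=t_{i+1}(s)$ and $D=D_{i+1}(t)$, and suppose that $t\ge\delta_{i+1}$. The interval $[t-D/(2T),t]$ lies between $t$ and the linearized value $t-\lambda_sD$. By Lemma 2.2 and (4.4), the left side of (4.12) is at least $\gamma D/(8T^2)$. This is impossible, because $D\ge\delta_{i+1}$ by (D3). Hence $t<\delta_{i+1}$.

Suppose next that $t_{i+1}(s+1)>\mu_{i+1}$. Then $[\mu_{i+1}/2,\mu_{i+1}]$ lies between $t$ and $t_{i+1}(s+1)$. The left side of (4.12) is then at least $\gamma\mu_{i+1}/8$, which is again impossible. Therefore

$$t_{i+1}(s+1)\le\mu_{i+1}. \tag{4.13}$$

We have $b_{k+1}\le\sigma\le r\le s<b_k$. By (4.11) and (4.13), the induction hypothesis applies to the indices $\sigma+1$ and $s+1$ with $l=1$. It gives $b_k-b_{k+1}\ge s-\sigma\ge K^{n-i}$. □

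It remains to exclude larger parameters. One additional linear equation would force $\lambda_s\le1$, but only until it is solved exactly. We use instead a nearly linear system which no relaxed step can solve exactly, because its error rotates.

**Lemma 4.4** *For $0<\alpha\le1$, there is a monotone Newton problem $W(X)=0$ with three unknowns, starting point $(0,0,\frac12)$ and solution $\mathbf 1$, for which every relaxed Newton sequence has $\lambda_s\le1+\alpha$ for all $s$. The function $W$ is convex and quadratic. On the order interval, $-W'$ is a nonsingular M-matrix, $\|W'\|\le2$ and $\|W'^{-1}\|\le4$.*

*Proof* Put $c=\alpha/60$, $\zeta=e^{2\pi\mathrm i/3}$, $u=\mathbf 1-X$, and
$$r=\frac13\sum_{j=1}^3u_j,\qquad z=\frac23\sum_{j=1}^3\zeta^{-j}u_j .$$
Then $u_j=r+\operatorname{Re}(\zeta^jz)$. On the order interval, $0\le r\le1$ and $|z|\le2r$. Define
$$W_j=u_j-\frac r2+c\Bigl(r^2+|z|^2+\operatorname{Re}(\mathrm i\zeta^jrz)\Bigr).$$
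The bracket is a nonnegative quadratic form, so $W$ is convex. Also $W(\mathbf 1)=0$, and $W>0$ at the starting point.

The partial derivatives of the bracket have modulus less than $5$. Thus $-W'$ differs from $I-\frac16\mathbf 1\mathbf 1^T$ by at most $1/12$ in each entry. It is therefore a Z-matrix with row sums at least $1/4$ and norm at most $2$.

At the starting point, $z\ne0$. Suppose that $z\neq0$ at some iterate, so that $r>0$. Let $h_r$ and $h_z$ be formed from the Newton direction as $r$ and $z$ are formed from $u$. The corresponding components of $W$ are $r/2+c(r^2+|z|^2)$ and $(1+\mathrm icr)z$. Hence the Newton equation gives

$$h_z=\Bigl(1-\frac{\mathrm ich_r}{1+\mathrm icr}\Bigr)z,\qquad \Bigl(\frac12+2cr-\frac{2c^3r|z|^2}{1+c^2r^2}\Bigr)h_r=\frac r2+cr^2-c|z|^2 .$$

It follows that $h_r\ge r(1-6c)/(1+4c)>0$. The next iterate lies below $\mathbf 1$, so $r-\lambda h_r\ge0$. Therefore
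$$\lambda\le\frac{1+4c}{1-6c}\le1+\alpha .$$
Since $h_r\ne0$, the ratio $h_z/z$ is not real. So the next value $z-\lambda h_z$ is again nonzero, and the claim follows by induction. □

We can now prove the remaining parts of the main theorem.

*Proof of Theorem 1.2(2) and (3)* For (2), take the problem (4.5). By Lemma 2.1, every sequence with $0\le\lambda_s\le1$ stays in $[0,\mathbf 1]$. For (3), append the system of Lemma 4.4 in three new unknowns. The Newton direction then splits into two blocks, and the second block forces $\lambda_s\le1+\alpha$ for all $s$.

In both cases, $\|S-X_0\|=1$ and $\kappa\le8\delta_1^{-K}$. Since $\log_2Q\le8n\log_2K$,
$$\log_2\kappa\le3+12n^2K\log_2Q\le100n^3K\log_2K .$$

Suppose that $\|S-X_N\|\le1/2$ for some $N<K^n/2$. By (4.6),
$$t_1(0)\ge1-\frac{\mu_1}8\ge(K+1)\mu_1,\qquad t_1(N)\le\frac12=\Bigl(\frac K2+1\Bigr)\mu_1 .$$
Lemma 4.3 with $i=1$ and $l=K/2+1$ gives $N\ge K^n/2$, a contradiction. □

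### 4.1 A piecewise linear example

Suppose that each $F_g$ is a maximum of finitely many affine functions, called its *pieces*. A Newton step selects a maximal piece in each row, and $X+H(X)$ is the common zero of the selected pieces. If $X+F(X)$ is the Bellman operator of a Markov decision process, the pieces are the actions, and the full step is Howard's policy iteration. The next theorem extends the exponential lower bound of Fearnley (2010) and Hollanders et al. (2012) from full steps to arbitrary damping.

**Theorem 4.5** *Let $m\ge1$ and $n=2m+1$. There is a discounted Markov decision process with $n$ states and one absorbing state, $O(n^2)$ actions, rational data of $O(n^2\log n)$ bits each, and a fixed order for breaking ties, which has the following property.*

*Let $X+F(X)$ be its Bellman operator and $S$ its value vector. Let $X_0=0$ and $X_{k+1}=X_k+\lambda_kH(X_k)$, where $0\le\lambda_k\le2$ and $F(X_k)\ge0$ for all $k$. Then*
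$$\|S-X_k\|>(30n)^{-n(n+3)}\qquad\text{for all }k<2^m .$$
*The condition $F(X_k)\ge0$ is automatic if all $\lambda_k\le1$.*

*Proof* We iterate a zigzag map, a device familiar from examples of Klee–Minty type (Klee and Minty 1972). The symbols below are independent of those used above.

*Construction.* For $0\le g\le2m$, put
$$\varepsilon=\frac1{30n},\qquad\tau=\varepsilon^{m+2},\qquad\delta_g=\varepsilon^{(n+3)(n-g)},\qquad\eta_g=\frac{4\delta_g}\varepsilon .$$
The numbers $\eta_g$ increase with $g$, and $\eta_{g-1}\le\varepsilon^m\tau\delta_g$ for $g\ge1$.

For $X=(x_0,\dots,x_{2m})$, put $v_g=x_g-\frac1{2n}\sum_jx_j$. For $1\le i\le m$ and $g\in\{2i-1,2i\}$, define
$$y_g=\varepsilon^{-i}v_g,\qquad d_1=v_0,\qquad d_{i+1}=3d_i-6y_{2i}+6y_{2i-1},$$
$$A_g=-\varepsilon^iy_g,\qquad C_g=\varepsilon^i(d_i-\theta_g-y_g),\qquad\theta_{2i-1}=\tfrac23,\quad\theta_{2i}=\tfrac13 .$$
Let $\mathcal P_g$ be the list $A_{g+1},\delta_{g+1}C_{g+1},\dots,A_{2m},\delta_{2m}C_{2m}$. Let $R_g$ be its maximum, with $R_{2m}=-\infty$. Put $F_0=1-v_0$ and
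$$F_g=\max\bigl\{A_g,\ \delta_gC_g,\ (1-\varepsilon)A_g+\varepsilon P\ \ (P\in\mathcal P_g)\bigr\}\qquad(1\le g\le2m).$$
Ties are broken in the order in which the pieces are listed.

*The operator is a Bellman operator.* By induction, the coefficients of $\varepsilon^id_i$ as a linear form in $v$ have absolute sum at most $15\varepsilon$. Apart from the factor $\delta_g$, each piece of row $g$ therefore has the form
$$-v_g+\sum_jc_jv_j+\text{const},\qquad\sum_j|c_j|\le15\varepsilon=\frac1{2n}.$$
Adding $x_g$ to any piece of row $g$ gives an affine function of $X$ whose coefficients are nonnegative and have sum at most $1-\delta_0/4$. Thus $X+F(X)$ is a Bellman operator with discount factor $1-\delta_0/4$. The missing probability goes to an absorbing state with reward zero.

The function $F$ vanishes at the point where $v_0=1$, $y_{2i-1}=1/3$ and $y_{2i}=2/3$. This point is $S$, and $0\le S\le2\cdot\mathbf 1$. We have $F(0)\ge0$, and by convexity a step with $\lambda_k\le1$ preserves $F\ge0$. Since the Bellman operator is a monotone contraction, all the sequences in the theorem stay in $[0,S]$. On this interval $C_g\le3$.

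*Two facts.* First, at an iterate with $R_{g-1}\le\eta_{g-1}$, where $g\in\{2i-1,2i\}$, we have

$$\bigl|y_g-\max\{0,d_i-\theta_g\}\bigr|\le\tau. \tag{4.14}$$

Indeed, the left side equals $\varepsilon^{-i}|\max\{A_g,C_g\}|$. This maximum is at most $\eta_{g-1}/\delta_g$, and $F_g\ge0$ shows that it is at least $-\eta_{g-1}$.

Second, if row $g$ does not select $\delta_gC_g$ at step $k$, then

$$A_g(X_{k+1})=(1-\lambda_k)A_g(X_k). \tag{4.15}$$

This is clear if it selects $A_g$. Otherwise it selects $(1-\varepsilon)A_g+\varepsilon P$, where $P$ is the first maximal member of $\mathcal P_g$. This $P$ is a piece of some row $j>g$. Every piece of row $j$ is a convex combination of members of $\mathcal P_g$, so row $j$ selects $P$. Hence $P$ and $A_g$ both vanish at $X_k+H(X_k)$, which gives (4.15).

*The induction.* Put $\tau_i=15^i\tau$, so that $\tau_i\le\varepsilon$ for $i\le m+1$. We prove the following claim by downward induction on $i$.

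> If $p\le q$, $R_{2i-2}\le\eta_{2i-2}$ at both $X_p$ and $X_q$, $d_i(X_p)\le\tau_i$ and $d_i(X_q)\ge1-\tau_i$, then $q-p\ge2^{m+1-i}$.

For $i=m+1$, this holds because $p\ne q$. Let $i\le m$ and $g\in\{2i-1,2i\}$.

At $X_p$, (4.14) gives $C_g<0$. Together with $F_g\ge0$ and $R_{2i-2}\le\eta_{2i-2}$, this implies $|A_g|\le\eta_{2i-2}$. Let $s_g$ be the first index $\ge p$ at which row $g$ selects $\delta_gC_g$. By (4.15),
$$|A_g|\le\eta_{2i-2}\le\delta_g\quad\text{and}\quad|y_g|\le\tau\qquad\text{at }X_p,\dots,X_{s_g}.$$
Since (4.14) gives $y_g(X_q)>\tau$, the index $s_g$ exists and $s_g<q$.

At $X_{s_g}$, the selected piece is nonnegative and maximal. Thus $C_g\ge0$ and $\varepsilon R_g\le3\delta_g+|A_g|$, and so
$$d_i\ge\theta_g-\tau,\qquad R_g\le\eta_g\qquad\text{at }X_{s_g}.$$
For $g=2i-1$, these inequalities and (4.14) give $y_{2i}\ge\frac13-2\tau>\tau$. Hence $s_{2i}<s_{2i-1}$.

At each of the four indices $p\le s_{2i}<s_{2i-1}<q$, we have $R_{2i}\le\eta_{2i}$. The estimates above give

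$$
\begin{aligned}
d_{i+1}&\le3d_i+12\tau\le\tau_{i+1}&&\text{at index }p,\\
d_{i+1}&\ge3d_i-12\tau\ge1-\tau_{i+1}&&\text{at index }s_{2i},\\
d_{i+1}&\le2-3d_i+12\tau\le\tau_{i+1}&&\text{at index }s_{2i-1},\\
d_{i+1}&\ge3d_i-2-12\tau\ge1-\tau_{i+1}&&\text{at index }q.
\end{aligned}
$$

The induction hypothesis applies to the disjoint intervals $[p,s_{2i}]$ and $[s_{2i-1},q]$. This proves the claim.

Finally, $R_0=d_1=0$ at $X_0$. If $\|S-X_k\|\le\delta_0$, then $R_0\le3\delta_0\le\eta_0$ and $d_1\ge1-\tau_1$ at $X_k$. The claim with $i=1$ gives $k\ge2^m$. □

In particular, no optimal policy is selected at an index $k<2^m-1$, since a full step would then reach $S$.

## 5 Conclusion

Under the hypotheses of the monotone Newton theorem, the worst halving time of the Newton method in a fixed dimension $n$ is $(\log\kappa)^{n-o(1)}$. Damping does not change this exponent. Nonnegative relaxation which stays between the starting point and the solution lowers it by at most three. If the derivative is monotone, as it is for Riccati equations and Markovian binary trees, $O(n\log\kappa+1)$ pure steps suffice.

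The lower bounds concern steps along the Newton direction, and they do not say that the equations are hard for other algorithms. They also leave open whether negative parameters, or steps which overshoot the solution, can give a polynomial bound.
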